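# ADMM on the Lasso Tracks Every Monotone Flow, but May Need Exponentially Many Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *alternating direction method of multipliers* (ADMM) is a standard solver for the Lasso and basis pursuit. Li and Shi analyzed it as the implicit scheme of a differential equation, using two Lyapunov functions that express one law: two runs of ADMM never move apart. We ask whether the $\ell_1$ structure imposes any further law. In the continuous limit it does not. Any $M$ trajectories of a maximal monotone operator, with bounded norm and speed on a unit time interval, are reproduced up to an isometry and an error $O((\sqrt M/N)^{1/5})$ by $N$ iterations of standard ADMM on one Lasso or basis pursuit problem, which may depend on $N$.

Before the limit is reached, there is a further law. We construct a Lyapunov function with signed weights that is almost monotone whenever the first objective is quadratic and the second is separable. It shows that tracking a certain well-conditioned gradient flow on the unit ball of $\mathbb R^n$, to a fixed small accuracy, takes $e^{\Omega(n)}$ iterations, however large the problem is. This matches our construction up to the constant in the exponent. With general convex objectives, the number of iterations does not depend on $n$.

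## 1 Introduction

Differential equations have become a common language for first-order optimization. One replaces an iteration by a flow, finds a Lyapunov function for the flow, and carries the calculation back. The outcome is only as sharp as the properties of the flow that are used, so it matters which flows an algorithm can produce.

Consider first the Lasso [Tibshirani, 1996],

$$\min_x\ \Phi(x):=\tfrac12\|Ax-b\|^2+\|x\|_1. \tag{1.1}$$

It can be solved by the *iterative shrinkage-thresholding algorithm* (ISTA) [Daubechies et al., 2004]. Together with the generalized Lasso, basis pursuit and least absolute deviations, it also has the form

$$\min\ f(x)+g(y)\qquad\text{s.t.}\quad Fx-y=h, \tag{1.2}$$

where $y\in\mathbb R^m$. For a parameter $s>0$, ADMM [Gabay and Mercier, 1976; Boyd et al., 2011] reads

$$\left\{\begin{aligned}
x_{k+1}&\in\operatorname*{argmin}_x\Big\{f(x)+\tfrac1{2s}\|Fx-y_k-h+s\lambda_k\|^2\Big\},\\
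y_{k+1}&=\operatorname*{argmin}_y\Big\{g(y)+\tfrac1{2s}\|Fx_{k+1}-y-h+s\lambda_k\|^2\Big\},\\
\lambda_{k+1}&=\lambda_k+\tfrac1s(Fx_{k+1}-y_{k+1}-h).
\end{aligned}\right. \tag{1.3}$$

We call $v_k=(y_k,s\lambda_k)$ its *state*.

Li and Shi [2024] interpret (1.3) as the implicit scheme of a system of high-resolution ODEs, and ask what distinguishes it from ISTA. Their analysis rests on two decreasing quantities: the squared distance $\|v_k-v^\star\|^2$ to a saddle point, and the numerical error $\|v_{k+1}-v_k\|^2$. From these they recover the $O(1/N)$ rates of He and Yuan [2012, 2015]. Both monotonicity properties are cases of the inequality

$$\|v_{k+1}-v'_{k+1}\|\le\|v_k-v'_k\|, \tag{1.4}$$

valid for any two runs. The implicit scheme of every monotone operator satisfies (1.4). Li and Shi focus on the generalized Lasso and basis pursuit, where one might expect more: the only nonlinearity is a coordinatewise threshold. Moreover, for a fixed smooth problem the continuous limit of ADMM is a gradient flow [França et al., 2018].

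Earlier examples limit such improvements one property at a time. The residual rate is sharp [Davis and Yin, 2016; Abbaszadehpeivasti and Zamani, 2025]. Exact rates are known under strong convexity with a restricted penalty [Zamani et al., 2022]. Averaging does not give an $O(1/N)$ KKT residual [Chen et al., 2026]. The underlying Douglas–Rachford map need not be a proximal map [Bauschke et al., 2018]. These results leave two questions open.

> - Does ADMM on $\ell_1$ problems obey any law beyond (1.4) in the continuous limit?
> - If not, how many iterations does it need to exhibit an arbitrary behavior allowed by (1.4)?

We answer both. As in any worst-case analysis, the problem may depend on the number of iterations. The first question is in the spirit of the universality theorems of Tao [2017] for Hamiltonian dynamics.

### 1.1 Thresholds: a source of arbitrary dissipation

Let $g=\|\cdot\|_1$. On coordinates near the positive threshold, a state has the form $y=\alpha$, $s\lambda=s\mathbf 1-\beta$, where $\alpha,\beta\ge0$ and $\langle\alpha,\beta\rangle=0$. For two such states,

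$$\langle y-y',\,s\lambda-s\lambda'\rangle=\langle\alpha,\beta'\rangle+\langle\alpha',\beta\rangle. \tag{1.5}$$

Thresholding lowers their squared distance by twice this amount. One time step of length $1/N$ of a monotone flow lowers squared distances by a nonnegative matrix of size $O(1/N)$. We factor that matrix into nonnegative vectors of size $O(N^{-1/2})$ and place them on threshold coordinates. These coordinates vanish in the limit, but their effect remains.

The use of nonnegative factorizations comes from Yannakakis [1991]. The reduction to finitely many interpolation conditions is familiar from performance estimation [Ryu et al., 2020].

### 1.2 Signed weights: what thresholds cannot do quickly

Summing the square of (1.4) over many pairs of runs, with nonnegative weights, gives a Lyapunov function. Identity (1.5) suggests that less is needed on $\ell_1$ problems. The weights only have to be almost nonnegative when tested against products of nonnegative functions.

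We construct such weights for two sets of initial points that are far apart, yet look almost identical to the resulting Lyapunov function. Testing factorizations against signed weights is an idea from lower bounds for linear programs [Chan et al., 2016]. Our passage from a sparse random set to the whole cube is a form of the dense model principle [Reingold et al., 2008].

### 1.3 Overview of contributions

Here "tracking" means that the states follow an isometric copy of the given curves on $[0,1]$, at times $k/N$ (Definition 2.3).

1. **The continuous limits.** A finite family of Lipschitz curves is tracked by ADMM on Lasso problems, with vanishing error as $N\to\infty$, if and only if it satisfies the continuous form of (1.4). For $M$ curves with norm and speed at most $R$, the error is at most $15R(\sqrt M/N)^{1/5}$ in every dimension (Theorem 3.2). The same holds for basis pursuit, least absolute deviations and denoising.

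2. **The iterative average.** Even with $f(x)=\frac12\|x-b\|^2$, the averaged state can move by a constant at $\Omega(\log N)$ consecutive doublings of the iteration count. Meanwhile, the distance to a saddle point stays almost constant (Theorem 3.4).

3. **An exponential lower bound.** At a fixed small accuracy, tracking a $1$-Lipschitz monotone field that vanishes at the origin, from all points of the unit ball of $\mathbb R^n$, takes $e^{\Theta(n)}$ iterations in the worst case (Theorems 3.3 and 4.5). The lower bound holds for every problem (1.2) with quadratic $f$ and separable $g$, of any size and for any $s$.

## 2 Preliminaries

Throughout, $f$ and $g$ are closed, proper and convex, and the first subproblem in (1.3) is assumed solvable.

**Definition 2.1.** Problem (1.2) is *separable* if $f$ is a convex quadratic restricted to a nonempty affine set and $g(y)=\sum_i g_i(y_i)$. The four *$\ell_1$ classes* are the following separable problems with $g=\|\cdot\|_1$:

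- *basis pursuit*: $F=I$, $h=0$, and $f$ is the indicator of an affine set;
- *least absolute deviations*: $f=0$;
- *Lasso*: $F=I$, $h=0$, and $f=\frac12\|Ax-b\|^2$ with $A$ invertible;
- *denoising*: $h=0$, $F$ is invertible, and $f=\frac12\|x-b\|^2$.

Write $u_k=s\lambda_k$ and $P=\operatorname{prox}_{sg}$. Let $J(z)=Fx-h$, where $x$ minimizes $f(x)+\frac1{2s}\|Fx-h-z\|^2$. Define

$$\mathcal L(y,u)=J(y-u)+u,\qquad \Sigma(z)=(Pz,\ z-Pz),\qquad T=\mathcal L\circ\Sigma .$$

Then (1.3) becomes $v_{k+1}=\Sigma(\mathcal L(v_k))$. The next facts are classical [Eckstein and Bertsekas, 1992].

**Lemma 2.2.** The maps $\mathcal L$ and $\Sigma$ are nonexpansive, and

$$\langle Tz-Tz',\ (z-Tz)-(z'-Tz')\rangle\ge0. \tag{2.1}$$

For a separable problem, $\mathcal L$ is affine, and $P$ acts coordinatewise by functions $P_i$ such that $P_i$ and $\mathrm{id}-P_i$ are nondecreasing.

*Proof of Lemma 2.2.* Monotonicity of $\partial f$ and $\partial g$ shows that $J$ is well defined and that $J$ and $P$ satisfy (2.1) in place of $T$. Hence $\Sigma$, $2J-I$ and $2P-I$ are nonexpansive. The claims for $\mathcal L$ and $T$ follow from the parallelogram law and

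$$\mathcal L(y,u)=\tfrac12(y+u)+\tfrac12(2J-I)(y-u),\qquad 2T-I=(2J-I)(2P-I).$$

For a separable problem, the optimality conditions defining $J$ are linear, and each $P_i$ is a scalar proximal map. ∎

**Definition 2.3.** ADMM *tracks* a family of curves $W:[0,1]\to\mathbb R^n$ *within $\delta$ in $N$ iterations* if there is one affine isometric embedding $\iota:\mathbb R^n\to\mathbb R^{2m}$ such that, for every curve in the family, the run from $v_0=\iota W(0)$ satisfies

$$\|v_k-\iota W(k/N)\|\le\delta,\qquad 0\le k\le N.$$

**Definition 2.4.** A family of curves is *contractive* if

$$\|W(t+r)-W'(t'+r)\|\le\|W(t)-W'(t')\|$$

for all members $W,W'$, possibly equal, and all $t,t',r\ge0$ with $t+r,\ t'+r\le1$.

Solutions of $\dot W\in-S(W)$, with $S$ maximal monotone, form a contractive family [Brézis, 1973]. Conversely, let a contractive family be Lipschitz. Differentiating at $r=0$ shows that the pairs $(W(t),-\dot W(t))$ form a monotone set, which has a maximal monotone extension. Thus Lipschitz contractive families are exactly the families of Lipschitz trajectories of monotone flows.

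We also need a uniform law of large numbers.

**Theorem 2.5** (Theorem 8.3.23 in [Vershynin, 2018]). For a class of sets with VC dimension $V\ge1$ and $r$ independent samples, the expected supremum over the class of the absolute difference between empirical and true probabilities is at most $C\sqrt{V/r}$. Here $C$ is an absolute constant.

## 3 Perspective from monotone flows

We first realize finitely many values of a monotone operator by one basis pursuit problem. A Lyapunov argument then yields whole trajectories.

### 3.1 Construction of the basis pursuit problem

**Lemma 3.1.** Let $s,\tau,R,\sigma>0$. Suppose $(w_i,p_i)\in\mathbb R^n\times\mathbb R^n$, $1\le i\le K$, satisfy

$$0\le\sigma_{ij}:=\langle w_i-w_j,\ p_i-p_j\rangle\le\sigma .$$

Then there are a basis pursuit problem, an affine isometric embedding $\jmath w=\bar z+Uw$, and points $\hat z_i$ such that

$$T(\hat z_i+\tau Up_i)=\hat z_i,\qquad \|\hat z_i-\jmath w_i\|^2\le2\tau\sigma\sqrt K. \tag{3.1}$$

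Moreover, on the ball $\|w\|\le R$, the map $\Sigma\circ\jmath$ agrees with an affine isometric embedding $\iota$.

*Proof of Lemma 3.1.* We may replace the threshold $s$ by $\nu=s\sqrt r$ for any positive integer $r$. Indeed, the isometry $z\mapsto(z,\dots,z)/\sqrt r$ turns soft thresholding at $\nu$ into soft thresholding at $s$. It also turns projection onto an affine set into projection onto its image. Hence $\nu$ may be taken as large as we wish.

Let $a^2=\tau\sigma\sqrt K/2$ with $a>0$. In $\mathbb R^K$, let $\alpha_i$ be $a$ times the $i$th unit vector, and let $\beta_j=\frac{\tau}{2a}(\sigma_{1j},\dots,\sigma_{Kj})$. These vectors are nonnegative and satisfy

$$\langle\alpha_i,\beta_j\rangle=\tfrac\tau2\sigma_{ij},\qquad \langle\alpha_i,\beta_i\rangle=0,\qquad \|\alpha_i\|^2+\|\beta_i\|^2\le\tau\sigma\sqrt K. \tag{3.2}$$

Define numbers $e_i$ by

$$\nu\Big(\tfrac1{\sqrt2}\langle\mathbf 1,w_i\rangle+\langle\mathbf 1,\alpha_i\rangle+e_i\Big)=\tfrac\tau2\langle w_i,p_i\rangle. \tag{3.3}$$

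They are bounded for $\nu\ge1$, so we can fix an integer $q$ with $e_i^2/q\le\tau\sigma\sqrt K$ for all $i$ and all such $\nu$.

We work in $\mathbb R^n\times\mathbb R^n\times\mathbb R^K\times\mathbb R^q$. Set

$$Uw=\tfrac1{\sqrt2}(w,w,0,0),\qquad \bar z=(2\nu\mathbf 1,\ 0,\ \nu\mathbf 1,\ 2\nu\mathbf 1),$$

$$\hat y_i=\Big(\nu\mathbf 1+\tfrac{w_i+\tau p_i}{\sqrt2},\ 0,\ \alpha_i,\ (\nu+\tfrac{e_i}q)\mathbf 1\Big),\qquad
\hat u_i=\Big(\nu\mathbf 1,\ \tfrac{w_i+\tau p_i}{\sqrt2},\ \nu\mathbf 1-\beta_i,\ \nu\mathbf 1\Big).$$

For large $\nu$, we have $\hat y_i\ge0$ and $\|\hat u_i\|_\infty\le\nu$, and $\hat u_i$ equals $\nu$ wherever $\hat y_i$ is positive. Therefore $\Sigma(\hat y_i+\hat u_i)=(\hat y_i,\hat u_i)$.

Let $f$ be the indicator of the affine hull $\mathcal V$ of the points $\hat x_i=\hat y_i-\tau Up_i$, so that $J$ is the projection onto $\mathcal V$. By (3.2) and (3.3),

$$\begin{aligned}
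\langle\hat x_i-\hat x_j,\ \hat u_j-\tau Up_j\rangle
&=\tfrac\tau2\big(\langle w_i,p_i\rangle-\langle w_j,p_j\rangle-\langle w_i-w_j,p_j\rangle-\langle p_i-p_j,w_j\rangle\big)-\langle\alpha_i-\alpha_j,\beta_j\rangle\\
&=\tfrac\tau2\sigma_{ij}-\tfrac\tau2\sigma_{ij}=0 .
\end{aligned}$$

Thus $\hat y_j-\hat u_j-\hat x_j=\tau Up_j-\hat u_j$ is normal to $\mathcal V$, and $J(\hat y_j-\hat u_j)=\hat x_j$.

The points $\hat z_i=\hat x_i+\hat u_i$ therefore satisfy the first part of (3.1). The second part follows from

$$\hat z_i-\jmath w_i=(0,\ 0,\ \alpha_i-\beta_i,\ e_i\mathbf 1/q).$$

Finally, for $\|w\|\le R\le\nu$,

$$\Sigma(\jmath w)=\Big(\big(\nu\mathbf 1+\tfrac w{\sqrt2},\,0,\,0,\,\nu\mathbf 1\big),\ \big(\nu\mathbf 1,\,\tfrac w{\sqrt2},\,\nu\mathbf 1,\,\nu\mathbf 1\big)\Big),$$

which is affine and isometric in $w$. ∎

### 3.2 Convergence to the flow

The next theorem holds for every $s$. The choice $s=1/N$ corresponds to the time scale $t_k=ks$ of Li and Shi.

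**Theorem 3.2.** Let $W_1,\dots,W_M$ be a contractive family of $R$-Lipschitz curves with $\|W_j(t)\|\le R$. Let $s>0$ and $N\ge\sqrt M$. Each of the four $\ell_1$ classes contains a problem on which ADMM tracks the family within

$$15R\,(\sqrt M/N)^{1/5}$$

in $N$ iterations. If $W_1$ is constant, the problem has a saddle point whose state lies within the same distance of $\iota W_1$.

Conversely, suppose a family of continuous curves is tracked on some problems (1.2) with errors tending to zero as $N\to\infty$. Then it is contractive.

*Proof of Theorem 3.2.* The converse follows by passing to the limit in (1.4). For the construction, put

$$\tau=1/N,\qquad\zeta=(\sqrt M/N)^{1/5},\qquad \ell=\lceil N\zeta^2\rceil,\qquad\eta=\ell\tau,\qquad L=\lfloor1/\eta\rfloor .$$

Since $1\le N\zeta^2\le N$, we have $\zeta^2\le\eta\le\min\{1,2\zeta^2\}$. For $j\le M$ and $1\le l\le L$, let

$$w_{jl}=\frac{W_j((l-1)\eta)+W_j(l\eta)}2,\qquad p_{jl}=\frac{W_j((l-1)\eta)-W_j(l\eta)}\eta .$$

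For two such pairs, $2\eta\langle w-w',p-p'\rangle$ is the squared distance between the two starting points minus that between the two end points. It is nonnegative by contractivity. Also $\|w_{jl}\|,\|p_{jl}\|\le R$. We may thus apply Lemma 3.1 with $\sigma=4R^2$ and $K=ML\le M/\zeta^2$, and obtain

$$\|\hat z_{jl}-\jmath w_{jl}\|\le3R\zeta^2 .$$

Fix $j$ and drop it from the notation. Let $\widetilde W$ be the piecewise linear interpolant of $W$ at the times $l\eta$. Then

$$\|\hat z_l-\jmath\widetilde W(t)\|\le4R\zeta^2\qquad\text{for }(l-1)\eta\le t\le l\eta. \tag{3.4}$$

Let $z_k=T^k\hat z_1$. Since $z_0=T(z_0+\tau Up_1)$ and $T$ is nonexpansive, every step of this sequence has length at most $\tau R$. We use the Lyapunov function

$$\mathcal E(k)=\tfrac12\|d_k\|^2,\qquad d_k=z_k-\jmath\widetilde W(k\tau).$$

For $(l-1)\ell<k\le l\ell$, the difference $d_{k-1}-d_k=z_{k-1}-z_k-\tau Up_l$ has norm at most $2\tau R$, and

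$$\mathcal E(k)-\mathcal E(k-1)=-\underbrace{\langle z_k-\hat z_l,\ d_{k-1}-d_k\rangle}_{\mathbf I}-\underbrace{\langle\hat z_l-\jmath\widetilde W(k\tau),\ d_{k-1}-d_k\rangle}_{\mathbf{II}}-\tfrac12\|d_k-d_{k-1}\|^2 .$$

Inequality (2.1), at the points $z_{k-1}$ and $\hat z_l+\tau Up_l$, gives $\mathbf I\ge0$. By (3.4), $|\mathbf{II}|\le8\tau R^2\zeta^2$ and $\|d_0\|\le4R\zeta^2$. Summing yields $\|d_k\|\le6R\zeta$ for $k\le L\ell$.

For any $k\le N$, compare with the last multiple of $\ell$, where $\widetilde W=W$. This gives

$$\|z_k-\jmath W(k\tau)\|\le6R\zeta+2R\eta\le10R\zeta .$$

Starting from $\jmath W(0)$ instead of $z_0$ adds at most $\|d_0\|$. The run of ADMM from $\iota W(0)$ is $v_k=\Sigma(T^k\jmath W(0))$, so its tracking error is at most $14R\zeta$.

If $W_1$ is constant, then $p_{11}=0$, and $\hat z_{11}$ is a fixed point of $T$. Hence $(y^\star,s\lambda^\star)=\Sigma(\hat z_{11})$ is the state of a saddle point, with $y^\star\in\mathcal V$ and $\lambda^\star$ normal to $\mathcal V$. This proves the theorem for basis pursuit. Writing $\mathcal V=\operatorname{ran}F-h$ gives the same iteration for least absolute deviations.

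For the Lasso, use this pair $(y^\star,\lambda^\star)$ if $W_1$ is constant. Otherwise take any $y^\star\in\mathcal V$ and $\lambda^\star=0$. Let $\Pi$ be the projection onto the direction space of $\mathcal V$, and set

$$H=\kappa^{-1}\Pi+\kappa(I-\Pi),\qquad f(x)=\tfrac12\langle x-y^\star,H(x-y^\star)\rangle-\langle\lambda^\star,x\rangle .$$

Up to a constant, this is $\frac12\|Ax-b\|^2$ with $A=H^{1/2}$, and the saddle point is preserved. As $\kappa\to\infty$,

$$J(z)=y^\star+(I+sH)^{-1}(z-y^\star+s\lambda^\star)$$

converges to the projection of $z$ onto $\mathcal V$. For large $\kappa$, the finitely many iterates involved therefore change by at most $R\zeta$. The substitution $x'=Ax$ turns this Lasso into a denoising problem with $F=A^{-1}$ and the same states. ∎

Theorem 3.2 answers the first question. Consider an inequality that is continuous in the distances among finitely many states $v_{\lfloor tN\rfloor}$, their averages, and a saddle point. If it holds asymptotically and uniformly on one $\ell_1$ class, then it holds for Lipschitz trajectories of every monotone flow.

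We can also track all initial points of a ball at once.

**Theorem 3.3.** Let $S:\mathbb R^n\to\mathbb R^n$ be monotone and $1$-Lipschitz, with $S(0)=0$. Let $s>0$, $0<\delta\le1$, and

$$N\ge(30/\delta)^5\,(9/\delta)^{n/2}.$$

Each $\ell_1$ class contains a problem on which ADMM tracks all solutions of $\dot W=-S(W)$ with $\|W(0)\|\le1$, within $\delta$ in $N$ iterations.

*Proof of Theorem 3.3.* These solutions have norm and speed at most $1$. The unit ball has a $\delta/4$-net of at most $(9/\delta)^n$ points. By Theorem 3.2, the solutions starting on the net are tracked within $\delta/2$. The flow and ADMM are both nonexpansive, so any other initial point adds at most $\delta/2$. ∎

### 3.3 The iterative average

Li and Shi bound a gap function at the iterative average. For strongly convex $f$, they also bound the average of $x_k$ in norm (their Theorems 4.2 and 4.4). One may hope that the averaged state $\bar v_k=\frac1k\sum_{i<k}v_i$ stabilizes in norm as well.

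This is true when $f$ and $g$ are both quadratic. The iteration is then affine and nonexpansive, and the square function inequality of Jones et al. [1996] gives

$$\sum_j\|\bar v_{2^{j+1}}-\bar v_{2^j}\|^2\le C\|v_0-v^\star\|^2 .$$

On $\ell_1$ problems, the sum over $2^j<N$ can have the largest possible order, $\log N$. By Theorem 3.2, it suffices to exhibit a curve. Ours moves ever more slowly on a sphere, in the spirit of Genel and Lindenstrauss [1975].

**Theorem 3.4.** Let $K\ge1$ be an integer, $N=2^{5K+61}$ and $s>0$. Each $\ell_1$ class contains a problem with a saddle point and a run such that $0.99\le\|v_k-v^\star\|\le1.01$ for all $k\le N$, while

$$\|\bar v_{2k}-\bar v_k\|\ge\tfrac1{200}\qquad\text{for }k=N/2,\ N/4,\ \dots,\ N/2^K .$$

*Proof of Theorem 3.4.* Let $q=(K+1)^2$ and $t_0=2^{-K}$. Define

$$\gamma(u)=\big(\cos(u/\sqrt q),\ \sin(u/\sqrt q)\big)^{\otimes q},\qquad W(t)=\gamma(\log(t+t_0)).$$

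The curve $\gamma$ has unit norm and unit speed. Its inner products are $\langle\gamma(u),\gamma(u')\rangle=G(|u-u'|)$, where $G(u)=\cos^q(u/\sqrt q)$. On the relevant range $0\le u\le K+1$, the function $G$ decreases, and $1-u^2/2\le G(u)\le e^{-u^2/2}$.

The logarithm is concave, so $W$ and the constant curve $0$ form a contractive family. Theorem 3.2, with $M=2$ and $R=2^K$, tracks it within $1/250$. This proves the first claim.

Now let $t=k/N\in[t_0,1/2]$. For $0\le i<k$, the number

$$\langle W(t+i/N)-W(i/N),\ W(2t)\rangle$$

is nonnegative. For $i\ge k/2$ it is at least $G(\log\frac43)-G(\log\frac32)>0.037$. Hence $\frac1{2k}\sum_{i<k}\big(W(t+i/N)-W(i/N)\big)$ has norm at least $0.009$. It follows that $\|\bar v_{2k}-\bar v_k\|\ge0.009-1/250=1/200$. ∎

## 4 Lower bound on the number of iterations

Theorem 3.3 uses exponentially many iterations. We show that enlarging the problem cannot avoid this.

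### 4.1 Two sparse subsets of the cube

Let $\Omega=\{-1,1\}^n$ carry the uniform measure, with $L^2$ inner product $\langle\cdot,\cdot\rangle_\Omega$. The characters $\chi_I(\omega)=\prod_{i\in I}\omega_i$ form an orthonormal basis. For $0\le\rho\le1$, the noise operator $H_\rho\chi_I=\rho^{|I|}\chi_I$ preserves nonnegativity [O'Donnell, 2014]. Fix

$$c=10^{-3},\qquad d=\lfloor cn\rfloor,\qquad\theta=e^{-cn},\qquad r=\lfloor e^{n/20}\rfloor .$$

Let $\mathcal P$ be the span of the characters with $1\le|I|\le d$. Its dimension satisfies $D\le(e/c)^{cn}\le e^{n/125}$. By Cauchy–Schwarz, $|p(\omega)|\le\sqrt D\,\|p\|_\Omega$ for $p\in\mathcal P$.

Throughout this section $n$ exceeds a large absolute constant. In particular, $d\ge1$ and $\theta\le1/3$.

**Lemma 4.1.** There are disjoint sets $\mathcal A,\mathcal B\subset\Omega$, of $r$ points each, with the following properties.

1. Distinct points of $\mathcal A\cup\mathcal B$ are at distance at least $\sqrt n$.
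2. For every $p\in\mathcal P$, there is a coupling $(a,\omega)$ of the uniform laws on $\mathcal A$ and $\Omega$ with $\mathbb E\,(p(a)-p(\omega))^2\le\theta^2\|p\|_\Omega^2$. The same holds for $\mathcal B$.

*Proof of Lemma 4.1.* Draw the $2r$ points independently and uniformly. By Hoeffding's inequality, some pair has inner product above $n/2$ with probability at most $2r^2e^{-n/8}=o(1)$. This gives the first property.

The sets $\{p\le t\}$ are half-spaces in $D$ features, so their VC dimension is at most $D+1$. By Theorem 2.5 and Markov's inequality, the following holds with probability at least $1/2$: on both samples, the empirical distribution function of every $p\in\mathcal P$ is uniformly within $C'\sqrt{D/r}$ of the true one.

Let $\|p\|_\Omega=1$, and couple $a$ and $\omega$ through the quantiles of $p$. Then $\mathbb E|p(a)-p(\omega)|$ is the $L^1$ distance between the two distribution functions. Since $|p|\le\sqrt D$,

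$$\mathbb E\,(p(a)-p(\omega))^2\le4D\cdot C'\sqrt{D/r}=O(e^{-0.013n})\le\theta^2 .\qquad∎$$

### 4.2 A Lyapunov function with signed weights

Write $\mathbb E_{\mathcal A}$, $\operatorname{sd}_{\mathcal A}$ and $\operatorname{Cov}_{\mathcal A}$ for the mean, standard deviation and covariance on $\mathcal A$. For a real function $\varphi$ on $\mathcal A$, define $\hat\varphi_{\mathcal A}\in\mathcal P$ by

$$\langle\hat\varphi_{\mathcal A},p\rangle_\Omega=\operatorname{Cov}_{\mathcal A}(\varphi,p)\qquad\text{for all }p\in\mathcal P .$$

Lemma 4.1 gives $\|\hat\varphi_{\mathcal A}\|_\Omega\le(1+\theta)\operatorname{sd}_{\mathcal A}\varphi$. We use the same notation on $\mathcal B$.

Fix $0<\rho\le(1+\theta)^{-2}$, and define signed weights $\gamma_{ab}$ by

$$\Gamma(\varphi,\psi)=\sum_{a\in\mathcal A,\,b\in\mathcal B}\gamma_{ab}\,\varphi(a)\psi(b):=\mathbb E_{\mathcal A}\varphi\ \mathbb E_{\mathcal B}\psi+\langle\hat\varphi_{\mathcal A},H_\rho\hat\psi_{\mathcal B}\rangle_\Omega .$$

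For vector-valued functions on $\mathcal A\cup\mathcal B$, set

$$Q(\varphi,\psi)=\sum_{a,b}\gamma_{ab}\,\langle\varphi(a)-\varphi(b),\ \psi(a)-\psi(b)\rangle,\qquad Q(\varphi)=Q(\varphi,\varphi).$$

**Lemma 4.2.** Let $\varepsilon=2\theta+\rho^{d+1}$.

1. $Q(\varphi)\ge\|\mathbb E_{\mathcal A}\varphi-\mathbb E_{\mathcal B}\varphi\|^2$. Composing $\varphi$ with an affine nonexpansive map does not increase $Q$.
2. The function $\varphi(\omega)=\omega/\sqrt n$ satisfies $Q(\varphi)\le2(1-\rho)+8\theta$.
3. If $\varphi,\psi\ge0$ are real functions, then $\Gamma(\varphi,\psi)\ge-\varepsilon\operatorname{sd}_{\mathcal A}\varphi\operatorname{sd}_{\mathcal B}\psi$.

*Proof of Lemma 4.2.* (1) We have $\Gamma(\varphi,1)=\mathbb E_{\mathcal A}\varphi$ and $\Gamma(1,\psi)=\mathbb E_{\mathcal B}\psi$. So for real $\varphi$,

$$Q(\varphi)=(\mathbb E_{\mathcal A}\varphi-\mathbb E_{\mathcal B}\varphi)^2+(\operatorname{sd}_{\mathcal A}\varphi)^2+(\operatorname{sd}_{\mathcal B}\varphi)^2-2\langle\hat\varphi_{\mathcal A},H_\rho\hat\varphi_{\mathcal B}\rangle_\Omega .$$

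The operator $H_\rho$ has norm $\rho$ on $\mathcal P$, and $\rho(1+\theta)^2\le1$. The last three terms therefore have a nonnegative sum. Summing over coordinates proves the inequality. If a matrix $B$ has $\|B\|\le1$, then

$$Q(\varphi)-Q(B\varphi)=Q\big((I-B^\top B)^{1/2}\varphi\big)\ge0 .$$

Translations do not change $Q$.

(2) Let $\chi(\omega)=\omega_i$. Lemma 4.1 gives $|\mathbb E_{\mathcal A}\chi|\le\theta$. Hence the coefficient of $\chi$ in $\hat\chi_{\mathcal A}$, which is $(\operatorname{sd}_{\mathcal A}\chi)^2$, is at least $1-\theta^2$. The rest of $\hat\chi_{\mathcal A}$ has squared norm at most $(1+\theta)^2-(1-\theta^2)^2\le3\theta$. The same holds on $\mathcal B$, so

$$\Gamma(\chi,\chi)\ge-\theta^2+\rho(1-\theta^2)^2-3\theta\ge\rho-4\theta .$$

Now average $Q(\chi)=2-2\Gamma(\chi,\chi)$ over the $n$ coordinates.

(3) Put $\Delta=\operatorname{sd}_{\mathcal A}\varphi\operatorname{sd}_{\mathcal B}\psi$. Take the coupling $(a,\omega)$ associated with $p=H_\rho\hat\psi_{\mathcal B}$, and let

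$$\tilde\varphi(\omega)=\mathbb E[\varphi(a)\mid\omega].$$

This function on $\Omega$ is nonnegative. It has the same mean as $\varphi$ and no larger variance. Since $p$ has mean zero and $\|p\|_\Omega\le\operatorname{sd}_{\mathcal B}\psi$,

$$\big|\langle\hat\varphi_{\mathcal A},p\rangle_\Omega-\langle\tilde\varphi,p\rangle_\Omega\big|=\big|\operatorname{Cov}\big(\varphi(a),\ p(a)-p(\omega)\big)\big|\le\theta\Delta .$$

Let $p'$ be the orthogonal projection of $H_\rho\tilde\varphi$ onto $\mathcal P$. Then $\langle\tilde\varphi,p\rangle_\Omega=\langle\hat\psi_{\mathcal B},p'\rangle_\Omega$ and $\|p'\|_\Omega\le\operatorname{sd}_{\mathcal A}\varphi$. Repeating the argument on $\mathcal B$ with $p'$ gives a function $\tilde\psi\ge0$ on $\Omega$, with the mean of $\psi$ and no larger variance, such that

$$\Gamma(\varphi,\psi)\ge\mathbb E\tilde\varphi\ \mathbb E\tilde\psi+\langle\tilde\psi,p'\rangle_\Omega-2\theta\Delta .$$

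The first two terms on the right are the contribution of the characters of degree at most $d$ to $\langle\tilde\psi,H_\rho\tilde\varphi\rangle_\Omega$, which is nonnegative. The remaining characters contribute at most $\rho^{d+1}\Delta$ in absolute value. ∎

The third property controls every coordinatewise proximal step.

**Lemma 4.3.** Let $\pi:\mathbb R\to\mathbb R$ and $\tilde\pi=\mathrm{id}-\pi$ both be nondecreasing. Every real function $\varphi$ on $\mathcal A\cup\mathcal B$ satisfies

$$Q(\pi\circ\varphi,\ \tilde\pi\circ\varphi)\ge-4n\varepsilon\operatorname{sd}_{\mathcal A}\varphi\operatorname{sd}_{\mathcal B}\varphi .$$

*Proof of Lemma 4.3.* Both functions are Lipschitz, with derivatives in $[0,1]$ almost everywhere. For real $\xi,\eta$,

$$(\pi(\xi)-\pi(\eta))(\tilde\pi(\xi)-\tilde\pi(\eta))=\iint\pi'(t)\,\tilde\pi'(t')\Big(\mathbb 1_{\xi>t\vee t'}\mathbb 1_{\eta\le t\wedge t'}+\mathbb 1_{\xi\le t\wedge t'}\mathbb 1_{\eta>t\vee t'}\Big)\,dt\,dt' .$$

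Substitute $\xi=\varphi(a)$ and $\eta=\varphi(b)$, sum against $\gamma_{ab}$, and apply Lemma 4.2(3) under the integral. With $\kappa_{\mathcal A}(t)=\operatorname{sd}_{\mathcal A}\mathbb 1_{\varphi>t}$, and likewise for $\mathcal B$, this gives

$$Q(\pi\circ\varphi,\ \tilde\pi\circ\varphi)\ge-2\varepsilon\int\kappa_{\mathcal A}\int\kappa_{\mathcal B}.$$

To bound $\int\kappa_{\mathcal A}$, we may assume $\mathbb E_{\mathcal A}\varphi=0$. Let $\xi_1\ge\dots\ge\xi_r$ be the values of the positive part $\varphi_+$ on $\mathcal A$. By Cauchy–Schwarz,

$$\int_0^\infty\kappa_{\mathcal A}\le\sum_{j=1}^r\xi_j\,\frac{\sqrt j-\sqrt{j-1}}{\sqrt r}\le\sqrt{(1+\log r)\,\mathbb E_{\mathcal A}\varphi_+^2}.$$

The negative half-line is treated in the same way. As $1+\log r\le n$, we obtain $\int\kappa_{\mathcal A}\le\sqrt{2n}\operatorname{sd}_{\mathcal A}\varphi$. The same bound holds on $\mathcal B$. ∎

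Now start one run $v_k(\omega)$ from each point $\iota(\omega/\sqrt n)$, $\omega\in\mathcal A\cup\mathcal B$. Our Lyapunov function is

$$\mathcal E(k)=Q(v_k)=\sum_{a,b}\gamma_{ab}\Big(\|y_k(a)-y_k(b)\|^2+s^2\|\lambda_k(a)-\lambda_k(b)\|^2\Big). \tag{4.1}$$

**Theorem 4.4.** For every separable problem, every $s>0$, every affine nonexpansive map $\iota:\mathbb R^n\to\mathbb R^{2m}$ and every $N\ge1$,

$$\|\mathbb E_{\mathcal A}v_N-\mathbb E_{\mathcal B}v_N\|^2\le\frac{8000\log(nN)}n .$$

*Proof of Theorem 4.4.* Let $z_{k+1}=\mathcal L(v_k)=y_{k+1}+u_{k+1}$. By Lemmas 2.2 and 4.2(1),

$$\mathcal E(k+1)=Q(z_{k+1})-2Q(y_{k+1},u_{k+1})\le\mathcal E(k)-2Q(y_{k+1},u_{k+1}).$$

Every $z_{k+1}(\omega)$ lies within distance $1$ of the corresponding point of the run from $\iota(0)$. Hence the variances of its coordinates sum to at most $1$, on $\mathcal A$ and on $\mathcal B$. Applying Lemma 4.3 to each coordinate and using Cauchy–Schwarz, we obtain

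$$\mathcal E(k+1)-\mathcal E(k)\le8n\varepsilon. \tag{4.2}$$

This bound does not involve $m$. Together with Lemma 4.2(1) and (2), it gives

$$\|\mathbb E_{\mathcal A}v_N-\mathbb E_{\mathcal B}v_N\|^2\le2(1-\rho)+8\theta+8nN(2\theta+\rho^{d+1}). \tag{4.3}$$

Put $\beta=2\log(nN)/(cn)$, so that the claimed bound is $4\beta$. The left side of (4.3) is at most $4$, which settles the case $\beta\ge1$.

If $\beta<1$, then $\theta\le(nN)^{-2}$ and $2\theta\le\beta$. Thus $\rho=e^{-\beta}$ is admissible, and $\rho^{d+1}\le(nN)^{-2}$. The right side of (4.3) is then at most $2\beta+32/n\le4\beta$. ∎

The proof also applies when the separable problem changes at every iteration.

### 4.3 A gradient flow that is hard to track

After scaling, the points of $\mathcal A\cup\mathcal B$ are at least a unit distance apart. A smooth field can therefore treat the two sets differently, which ADMM cannot do quickly.

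**Theorem 4.5.** There are absolute constants $\delta_0,c_0>0$ with the following property. For every sufficiently large $n$, there is a smooth function $\phi$ on $\mathbb R^{n+1}$ with

$$\nabla\phi(0)=0,\qquad\tfrac1{16}I\preceq\nabla^2\phi\preceq\tfrac3{16}I,$$

such that, if ADMM on a separable problem tracks all solutions of $\dot W=-\nabla\phi(W)$ with $\|W(0)\|\le1$ within $\delta_0$ in $N$ iterations, then

$$N\ge e^{c_0n}.$$

This holds for problems of every size and for every $s>0$.

*Proof of Theorem 4.5.* Fix a smooth function $\xi$ equal to $1$ on $[0,\frac1{16}]$ and to $0$ on $[\frac15,\infty)$. The Hessian of $\psi(w)=-w_{n+1}\,\xi(\|w\|^2)$ has operator norm at most some $C_0\ge1$ that is independent of $n$. Let $\kappa=1/(16C_0)$ and $w^\omega=(\omega/\sqrt n,0)$, and define

$$\phi(w)=\tfrac1{16}\|w\|^2+\kappa\sum_{b\in\mathcal B}\psi(w-w^b).$$

By Lemma 4.1, the summands have disjoint supports, and none contains the origin. This gives the stated properties of $\phi$.

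A solution starting in the unit ball moves by at most $3/16$ in unit time. From $w^a$ with $a\in\mathcal A$, it meets none of the supports, so its last coordinate stays zero. From $w^b$ with $b\in\mathcal B$, it stays within $1/4$ of $w^b$. Its last coordinate then solves $\dot W_{n+1}=\kappa-W_{n+1}/8$, and exceeds $\kappa/2$ at time $1$.

Tracking within $\delta_0=\kappa/8$ therefore forces $\|\mathbb E_{\mathcal A}v_N-\mathbb E_{\mathcal B}v_N\|\ge\kappa/4$. Theorem 4.4 gives $\log(nN)\ge\kappa^2n/128000$, which proves the claim for large $n$. ∎

Theorems 3.3 and 4.5 answer the second question: for each fixed $\delta\le\delta_0$, the worst-case number of iterations is $e^{\Theta(n)}$. The last proof uses only $M\le2e^{n/20}$ trajectories, so a positive power of $M$ is also necessary in Theorem 3.2.

## 5 General convex problems and ISTA

We close with two comparisons, both short consequences of known tools. The first uses the convex representation of Fitzpatrick [1988]. It shows that the exponential cost disappears for general $f$.

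**Theorem 5.1.** Let $S$ be as in Theorem 3.3. For all $s>0$ and $N\ge1$, there is a convex problem (1.2) on which ADMM tracks all solutions starting in the unit ball within $1/(2N)$ in $N$ iterations.

*Proof of Theorem 5.1.* Let

$$\Psi(w,p)=\sup_{w'}\big\{\langle w,S(w')\rangle+\langle w',p\rangle-\langle w',S(w')\rangle\big\}.$$

If $p=S(w)$, monotonicity shows that the supremum is attained at $w'=w$. Hence $(p,w)\in\partial\Psi(w,p)$. With $\tau=1/N$, take $F=I$ and $h=0$, let $g$ be the indicator of $\mathbb R^n\times\{0\}$, and set

$$f(x',x'')=\tfrac\tau{2s}\Psi\big(\sqrt2x',\,-\sqrt2x''/\tau\big),\qquad\iota w=\tfrac1{\sqrt2}\big((w,0),(0,w)\big).$$

Suppose $v_k=\iota w_k$, and let $w_{k+1}+\tau p=w_k$ with $p=S(w_{k+1})$. The point $x=(w_{k+1},-\tau p)/\sqrt2$ satisfies

$$y_k-u_k-x=(\tau p,-w_{k+1})/\sqrt2\in s\,\partial f(x).$$

So $x_{k+1}=x$ and $v_{k+1}=\iota w_{k+1}$, and ADMM performs the implicit scheme for $S$. That scheme is nonexpansive, and its local error here is at most $\tau^2/2$. ∎

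For ISTA, define tracking as in Definition 2.3, with $x_k$ as the state.

**Theorem 5.2.** ISTA on (1.1), with a step size satisfying $s\|A\|^2\le1$, cannot track the contractive family $W_j(t)=e^{\mathrm i(t+j\pi/2)}$, $j\in\mathbb Z/4\mathbb Z$, within $1/4$ in any number of iterations.

*Proof of Theorem 5.2.* Lemma 2.3 of Beck and Teboulle [2009] gives, for every $x$,

$$2s\big(\Phi(x_{k+1})-\Phi(x)\big)\le\|x_k-x\|^2-\|x_{k+1}-x\|^2 .$$

Hence $\Phi(x_k)$ is nonincreasing, and $\|x_N-x\|\le\|x_0-x\|$ whenever $\Phi(x)\le\Phi(x_N)$. Choose the run $j$ with the largest final value of $\Phi$, and let $x$ be the end point of run $j-1$. Tracking within $\delta$ then implies $\sqrt2-2\delta\le\pi/2-1+\delta$, so $\delta>1/4$. ∎

## 6 Conclusion and discussion

We have determined the Lipschitz continuous limits of ADMM on the $\ell_1$ problems considered by Li and Shi. They are exactly the trajectories of monotone flows, including a rotation that ISTA cannot follow. A worst-case analysis of distances in this limit therefore cannot improve on (1.4). Before the limit, separable problems satisfy the additional inequality (4.2), which rules out some well-conditioned gradient flows for exponentially many iterations.

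Several questions remain. We do not claim that the exponent $1/5$ or the constants in $e^{\Theta(n)}$ are sharp. Our tracking error is larger than one step, so Theorem 3.2 does not describe the numerical error of a single iteration. Our denoising examples also choose the matrix $F$ freely. It would be interesting to identify the limits when $F$ is the difference matrix of total-variation denoising or trend filtering.
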